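# Personalization Can Cost More than Consensus: Decentralized Federated Learning with Limited Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study decentralized personalized federated learning with a Laplacian penalty and $L$-smooth, $\mu$-strongly convex losses, when a link carries $b$ bits per model coordinate per round. For every connected network $G$ we determine the number of rounds, in polynomially large dimension and in the worst case over the edge weights and the penalty parameter. Up to the factor $b$ and logarithms, it is $\sqrt{L/\mu}\,Q(G)$, where $Q(G)$ is a routing parameter of the network. The algorithm assumes that the network and the penalty are known in advance. The lower bound holds for all randomized protocols, provided that $L/\mu$ and $1/\varepsilon$ exceed absolute constants. In particular, on some $n$-node networks personalization needs about $\sqrt n$ times more rounds than consensus. The main tool is a direct-sum form of a new $\Omega(d\sqrt{L/\mu}\log(1/\varepsilon))$ bound on the number of bits that two parties must exchange to minimize a sum of two quadratics in high dimension $d$.

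**Keywords:** Federated Learning, Distributed Optimization, Communication Complexity

## 1 Introduction

Devices that hold local losses $f_v$ can train one shared model by solving the consensus problem

$$\min_{x\in\mathbb R^d}\ \sum_{v}f_v(x).\tag{1}$$

Sadiev, Dvinskikh, Beznosikov and Gasnikov [16] give each device its own model and penalize disagreement along the links:

$$\min_{x\in\mathbb R^{nd}}\ F(x)\triangleq f(x)+\frac\lambda2\langle x,Wx\rangle,\qquad f(x)=\sum_v f_v(x_v).\tag{2}$$

We absorb their factor $1/n$ into $\lambda$. The network $G=(\mathcal V,E)$ is connected, has $n\ge2$ nodes and has diameter $D$. Throughout, $W=\hat W\otimes I_d$ is a weighted Laplacian:

$$\langle x,Wx\rangle=\sum_{uv\in E}w_{uv}\|x_u-x_v\|^2,\qquad w_{uv}>0 .$$

**Assumption 1.** Each $f_v$ is $L$-smooth and $\mu$-strongly convex. The minimizer $x^*$ satisfies $\|x^*\|\le R_0$.

Put $\kappa=L/\mu$, $\Lambda=\lambda\lambda_{\max}(W)/\mu$ and $\chi=\lambda_{\max}(W)/\lambda_{\min}^+(W)$. The sliding method of [16] takes $\tilde O(\min\{\sqrt\Lambda,\sqrt{\kappa\chi}\})$ rounds, with one vector per link in each round. This bound grows with $\lambda$, which suggests that personalization can only save communication. But nodes need not communicate by gossip, and then both extreme cases are cheap on any network of small diameter.

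* For $\lambda=0$, no communication is needed.
* For $\lambda\to\infty$ we recover (1). Accelerated gradient descent over a breadth-first tree solves it in $\tilde O(\sqrt\kappa D)$ rounds, still with one vector per link [17].

We ask what happens between the extremes. We allow arbitrary algorithms and restrict only the size of the messages.

**Definition 1.** Let $b\ge1$ be an integer. In one round of a *protocol*, each node sends $bd$ bits to each neighbor. Every node knows its whole loss and the parameters $G,W,\lambda,L,\mu,R_0,\varepsilon$. Local computation and shared randomness are free. The protocol has *accuracy* $\varepsilon$ if, under Assumption 1, the outputs $\hat x_v$ satisfy $\|\hat x-x^*\|\le\varepsilon R_0$ with probability at least $2/3$.

**Definition 2.** Take vertex-disjoint paths in $G$ and reconnect the two ends of each of them by an arbitrary route. The cost is the length of the longest route plus the largest number of routes through one edge. The *routing number* $Q(G)$ is the smallest possible cost, maximized over the original paths.

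This is the pairwise form of shortcut quality [6,8]. We have $D\le Q(G)\le O(D+\sqrt n)$, since it suffices to reroute the at most $\sqrt n$ paths that are longer than $\sqrt n$. For planar graphs, $Q(G)=\tilde O(D)$ [6].

**Results.** The lower bounds below assume $\kappa\ge\kappa_0$, $\varepsilon\le\varepsilon_0$ and $d\ge(nb\kappa/\varepsilon)^C$, with absolute constants $\kappa_0,\varepsilon_0,C$.

1. On every network, problem (2) can be solved in $\tilde O(\sqrt\kappa\,Q(G))$ rounds with $\tilde O(\sqrt\kappa)$ local gradients. On every network there are $W$ and $\lambda$ for which all protocols need $\Omega\big(\sqrt\kappa\,Q(G)\log(1/\varepsilon)/(b\log^5n)\big)$ rounds (Theorem 3).
2. On some networks of diameter $O(\log n)$, personalization needs $\Omega\big(\sqrt{n\kappa/(b\log n)}\big)$ rounds. Even for unweighted Laplacians and logarithmic diameter, no protocol improves in general on the rate $\sqrt\Lambda$ of [16] (Section 6).
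3. Two parties need $\Omega(d\sqrt\kappa\log(1/\varepsilon))$ bits to solve (1), however many rounds they use (Theorem 1 and Corollary 1).

Result 1 is tight in the worst case over $W$ and $\lambda$. We do not determine the complexity of each individual penalty.

**Earlier work.** The accelerated lower bounds of [2,9,15,17] assume that iterates stay in the span of the available vectors, and they do not limit message size. Without such a limit one node can collect all gradients, so those arguments cannot give more than $\tilde O(\sqrt\kappa D)$. Tyurin [22] studies bandwidth constraints for a single shared model.

Bit complexity for unrestricted protocols goes back to Tsitsiklis and Luo [21]. Their lower bound, like that of [10], has order $d\log(1/\varepsilon)$ per party up to logarithms. We know of no earlier bound for unrestricted protocols with the product $d\sqrt\kappa$.

For one scalar Laplacian system, [1] proves that shortcut quality is the round complexity up to a factor $n^{o(1)}$. The main difficulty here is to show that such a cost must be paid $\sqrt\kappa\log(1/\varepsilon)$ times. Our passage from networks to two parties uses the moving cuts of [5,7,8]. Other borrowed ideas are credited where they appear.

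**Notation.** The letters $c,C$ denote positive absolute constants, and $\log$ is the binary logarithm. The symbol $\tilde O$ hides powers of $\log(n+\kappa+\Lambda+1/\varepsilon)$. Information is measured in nats.

## 2 Bit Complexity for Two Parties

This section bounds the cost of solving $k$ independent two-party problems at once. Let $T\ge2$, $\rho=1-1/T$ and $U,V\in SO(m)$. For $x=(x',x'')\in\mathbb R^{2m}$ define

$$g_U^-(x)=\frac\rho2\|x''-Ux'\|^2,\qquad g_V^+(x)=\frac\rho2\|x'-Vx''\|^2-\langle e_1,x'-\rho Vx''\rangle .$$

Both functions are convex and $2$-smooth. With $Sx=(Vx'',Ux')$ and $e=(e_1,0)$,

$$g_U^-(x)+g_V^+(x)+\frac{\|x\|^2}{2T^2}=\frac12\|(I-\rho S)x-e\|^2-\frac12 .\tag{3}$$

The minimizer of (3) is $x^\circ=\sum_{j\ge0}\rho^j\bar z_j$, where $\bar z_j=S^je$. In particular, $\|x^\circ\|\le T$. Let $z_j\in\mathbb R^m$ be the nonzero half of $\bar z_j$, so that $z_0=e_1$, $z_1=Uz_0$, $z_2=Vz_1$, and so on.

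Alice holds $U_1,\dots,U_k$ and Bob holds $V_1,\dots,V_k$. All these matrices are independent and Haar distributed, and $x_i^\circ$ denotes the minimizer for the pair $(U_i,V_i)$. The parties run a deterministic protocol in which the speaker of each bit is fixed in advance. We designate $p$ fixed runs of consecutive bits, each with a single speaker, as *long messages*. The remaining $B$ bits are *ordinary*.

**Theorem 1.** *There are absolute constants $c_1,T_0,\varepsilon_1>0$ with the following property. Let $T\ge T_0$, $\varepsilon\le\varepsilon_1$, $H\ge1$ and $m\ge(HT/\varepsilon)^{13}$. Then $\mathbb E\|x^\circ\|^2\le2T$. Suppose further that the protocol has at most $Hm$ bits in total and that*

$$p+1+\frac B{km}\le c_1T\ln\frac1\varepsilon .\tag{4}$$

*Then any estimates $\hat x_1,\dots,\hat x_k$ computed from the transcript satisfy*

$$\frac1k\sum_{i=1}^k\mathbb P\big(\|\hat x_i-x_i^\circ\|\le\varepsilon\sqrt T\big)\le\frac1{10}.$$

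### 2.1 One Multiplication

As in lower bounds for matrix-vector queries [19], we track how well a hidden vector can be predicted. Fix $r=4\lceil m^{2/3}\rceil$. For a random unit vector $u$ and data $X$, let

$$\operatorname{pr}(u\mid X)=\sup_P\mathbb E\|Pu\|^2,$$

where $P=P(X)$ ranges over orthogonal projectors of rank at most $r$.

Call a finitely valued variable $\Pi$ *rectangular* for $(U,Y)$ if each likelihood $\mathbb P(\Pi=\pi\mid U,Y)$ is a function of $U$ times a function of $Y$. If $U$ and $Y$ are independent, they remain independent given such a $\Pi$.

The next lemma says that a short exchange $M$ can pass on to $Uu$ at most half of what it newly reveals about $u$.

**Lemma 1.** *There are absolute constants $\delta\in(0,1)$ and $C_1\ge1$ with the following property. Let $U$ be Haar distributed on $SO(m)$, conditioned on its restriction to a fixed subspace $S_0$ with $\dim S_0\le r/4$. Let $Y$ be independent of $U$, and let $u=u(Y)$ be a unit vector. Let $\Pi_0$ and $\Pi=(\Pi_0,M)$ be rectangular, and let $\Pi$ take at most $e^{3Hm}$ values, where $H\ge1$. Suppose that*

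$$\mathbb P(M\mid\Pi_0,U,Y)\le e^{\delta m}q(M\mid\Pi_0)\tag{5}$$

*for some sub-probability kernel $q$. Then, with $\omega=C_1\sqrt H\,m^{-1/3}$,*

$$\operatorname{pr}(Uu\mid\Pi,u)\le\tfrac12\operatorname{pr}(u\mid\Pi_0)+\tfrac12\operatorname{pr}(u\mid\Pi)+\omega .$$

*Proof.* The constant $\delta$ is fixed in Step 4, and $C_1$ is then taken large. Put $K=\lceil3H/\delta\rceil$ and $\eta=4K/r$. We may assume $\omega<1$. This gives $r\le m$, $\eta\le1$ and $\ln(2/\eta)\le\delta m$.

*Step 1: splitting $u$.* Let $\Sigma_0=\mathbb E[uu^\top\mid\Pi_0]$. Let $P_0$ project onto the span of $S_0$ and the top $r/4$ eigenvectors of $\Sigma_0$, and write $P_0^\perp=I-P_0$. Put

$$\Sigma=P_0^\perp\,\mathbb E[uu^\top\mid\Pi]\,P_0^\perp .$$

Let $P_1$ project onto the top $r/2$ eigenvectors of $\Sigma$ within the range of $P_0^\perp$. Put $P_2=I-P_0-P_1$ and $\Sigma_i=P_i\Sigma P_i$ for $i=1,2$. All these second-moment matrices have trace at most one, so

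$$\|P_0^\perp\Sigma_0P_0^\perp\|\le4/r,\qquad\Sigma_1\preceq\Sigma,\qquad\|\Sigma_2\|_F^2\le2/r .$$

Fix a projector $P=P(\Pi,u)$ of rank at most $r$. Enlarge its range by the vector $UP_0u$ to obtain a projector $P'$. The vectors $UP_0u$ and $UP_0^\perp u$ are orthogonal, and $P'$ fixes the first. Hence

$$\|PUu\|^2\le\|P_0u\|^2+\|P'UP_0^\perp u\|^2\le\|P_0u\|^2+2\|P'UP_1u\|^2+2\|P'UP_2u\|^2 .\tag{6}$$

*Step 2: a transport estimate.* We use Talagrand's inequality on $SO(l)$, $l\ge3$: a matrix $U$ with law $\nu$ can be coupled to a Haar matrix $U'$ so that

$$\mathbb E\|U-U'\|_F^2\le C\,\mathrm{KL}(\nu\,\|\,\mathrm{Haar})/l .$$

It follows from the logarithmic Sobolev inequality [13, Chapter 5] by [14].

Consider any probability law and any $\sigma$-field $\mathcal G$ that determines $P_0$ and $UP_0$. Suppose that, given $\mathcal G$, the matrix $U$ is independent of a pair $(v,P')$, where $P_0v=0$ and $P'$ is a projector of rank at most $r+1$. Let $\mathcal K$ be the divergence of the law of $U$ given $\mathcal G$ from Haar measure conditioned on $UP_0$. Put $\Sigma_v=\mathbb E[vv^\top\mid\mathcal G]$. We claim that

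$$\mathbb E\|P'Uv\|^2\le\frac{8r}m\,\mathbb E\|v\|^2+C_0\Big(\frac{\mathbb E\mathcal K}m\Big)^{1/2}\big(\mathbb E\|\Sigma_v\|_F^2\big)^{1/2}\tag{7}$$

for an absolute constant $C_0$.

The conditioned Haar measure lives on an isometric copy of $SO(l)$ with $l\ge m/2$. Given $\mathcal G$, couple $U$ to $U'$ as above, independently of $(v,P')$, and put $\Delta=U-U'$. The vector $U'v$ is uniform on a sphere in dimension $l$, so $\mathbb E\|P'U'v\|^2\le(4r/m)\mathbb E\|v\|^2$. Since $\|\Delta\|\le2$, we also have

$$\mathbb E\|\Delta v\|^2=\mathbb E\operatorname{tr}(\Delta^\top\Delta\,\Sigma_v)\le2\,\mathbb E\big[\|\Delta\|_F\|\Sigma_v\|_F\big].$$

The Cauchy–Schwarz inequality now gives (7).

*Step 3: the term with $P_2$.* Apply (7) with $v=P_2u$ and $\mathcal G=\sigma(\Pi,UP_0)$. The chain rule gives $\mathbb E\mathcal K\le I(U;\Pi)\le3Hm$. Therefore

$$\mathbb E\|P'UP_2u\|^2\le8r/m+C_0\sqrt{6H/r}.\tag{8}$$

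*Step 4: the term with $P_1$.* We spread the cost of the long history $\Pi_0$ over $K$ independent continuations.

Let $w=w(\Pi)=\operatorname{tr}\Sigma_1+\eta\in[\eta,2]$ and $\bar w=\mathbb Ew$. Let $\tilde{\mathbb P}$ be the law with density $w/\bar w$. Perform the following experiment.

1. Draw $(U,\Pi_0)$ from $\tilde{\mathbb P}$.
2. Draw $M_1,\dots,M_K$ independently from $\tilde{\mathbb P}(M\mid U,\Pi_0)$.
3. Choose an index $i$ uniformly, set $M=M_i$, and draw $u$ from $\mathbb P(u\mid\Pi_0,M)$.

The density depends only on $\Pi$, and $U,u$ are independent given $\Pi$. So $(U,\Pi,u)$ has law $\tilde{\mathbb P}$.

We apply (7) to this experiment, with $v=P_1u/\sqrt w$ and $\mathcal G=\sigma(\Pi_0,M_1,\dots,M_K,UP_0)$. The matrix $\Sigma_v$ is the average of the $K$ matrices $(\Sigma_1/w)(\Pi_0,M_i)$. Given $(U,\Pi_0)$, these are independent, identically distributed and positive semidefinite, with trace at most one.

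Rectangularity of $\Pi$ and of $\Pi_0$ gives

$$\mathbb E\big[\mathbb E[uu^\top\mid\Pi]\ \big|\ U,\Pi_0\big]=\mathbb E[uu^\top\mid U,\Pi_0]=\Sigma_0 .$$

Hence the common conditional mean of the $K$ matrices is

$$\frac{\mathbb E[\Sigma_1\mid U,\Pi_0]}{\mathbb E[w\mid U,\Pi_0]}\preceq\frac{P_0^\perp\Sigma_0P_0^\perp}\eta\preceq\frac1K I .$$

Its squared Frobenius norm is therefore at most $1/K$. Adding the variance of the average, we get $\tilde{\mathbb E}\|\Sigma_v\|_F^2\le2/K$.

The change of measure multiplies the density of $U$, and the conditional probabilities of $M$, by at most $2/\eta$. So the chain rule and (5) give

$$\begin{aligned}\tilde{\mathbb E}\mathcal K&\le\mathrm{KL}(\tilde{\mathbb P}_U\|\mathbb P_U)+\tilde I(U;\Pi_0)+\tilde I(U;M_1,\dots,M_K\mid\Pi_0)\\&\le\ln\tfrac2\eta+3Hm+K\big(\delta m+\ln\tfrac2\eta\big)\le4K\delta m .\end{aligned}$$

Choose $\delta$ so that $C_0\sqrt{8\delta}\le1/4$. Then (7) yields

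$$\mathbb E\|P'UP_1u\|^2=\bar w\,\tilde{\mathbb E}\|P'Uv\|^2\le\tfrac14\big(\mathbb E\|P_1u\|^2+\eta\big)+16r/m .\tag{9}$$

Substituting (8) and (9) into (6), we obtain

$$\mathbb E\|PUu\|^2\le\tfrac12\mathbb E\|P_0u\|^2+\tfrac12\mathbb E\|(P_0+P_1)u\|^2+\omega .$$

Here $P_0$ is a function of $\Pi_0$, the projector $P_0+P_1$ is a function of $\Pi$, and both have rank at most $r$. $\square$

### 2.2 Proof of Theorem 1

*Step 1: one instance.* Let $\xi_s$ be the $s$-th bit of the transcript. By the chain rule,

$$\sum_{i=1}^k\ \sum_{s\text{ ordinary}}I\big(\xi_s;\,U_i,V_i\ \big|\ \xi_{<s},(U_l,V_l)_{l<i}\big)\le B .$$

Choose $i$ uniformly. Fix $i$ and the pairs with $l<i$, and write $(U,V)=(U_i,V_i)$. The matrices with $l>i$ act as independent private coins of the two parties. Thus the probability $p_s$ of the bit $\xi_s$, given $(U,V,\xi_{<s})$, does not depend on the listener's matrix.

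Let $q_s$ be the probability of $\xi_s$ given $\xi_{<s}$ only, and put

$$\mathcal I=\mathbb E\sum_{s\text{ ordinary}}\ln(p_s/q_s).$$

On average over the fixed data, $\mathcal I\le B/k$.

*Step 2: blocks.* We cut the transcript according to accumulated information, in the spirit of [4]. Blocks come in cycles of three: a block of ordinary bits, a long message of Alice, and a long message of Bob. A block is empty if the next bit is not of the required kind.

Within an ordinary block, each party keeps the sum of $\ln(p_s/q_s)$ over its own bits. It raises a flag when this sum reaches $\theta=\delta m/4$. The block ends when a flag is raised or when the run of ordinary bits ends.

Let $\Pi_t$ consist of the first $t$ blocks together with their flags. Each flag depends on the transcript and on one matrix, so $\Pi_t$ is rectangular. It takes at most $8^{Hm+1}\le e^{3Hm}$ values.

Ordinary blocks satisfy (5). Indeed, before the last bit of a nonempty block both sums are below $\theta$. So the probability of the block is at most $e^{2\theta}\prod q_s$, where the product omits the last bit. Summed over lengths, bits and flags, these products total at most $8Hm$. Finally, $8Hm\,e^{2\theta}\le e^{\delta m}$.

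Let $\Phi$ be the number of flagged blocks. The protocol ends within $\Phi+p+1$ cycles. Let $X$ be the final sum of one party in a nonempty ordinary block. The product of the ratios $q_s/p_s$ is a supermartingale, so $\mathbb Ee^{-X}\le1$ given the inputs and the past. Hence $\mathbb E\max(X,0)\le\mathbb EX+1$ under the same conditioning. Summing over parties and blocks gives

$$\theta\,\mathbb E\Phi\le\mathcal I+2(\mathbb E\Phi+p+1).$$

Since $\theta\ge4$, the number $\tau$ of blocks until the end of the protocol satisfies

$$\mathbb E\tau\le C(\mathcal I/m+p+1).\tag{10}$$

*Step 3: progress along the chain.* Put $a_j(t)=\operatorname{pr}(z_j\mid\Pi_t,z_0,\dots,z_{j-1})$. This quantity is nondecreasing in $t$.

Given $z_0,\dots,z_{j-1}$, the matrices $U$ and $V$ are independent. Each is Haar distributed, conditioned on its values at the vectors to which it has been applied. This follows by induction, because each new $z_l$ is the value of just one matrix at a known vector. Moreover, $z_j$ is then a function of one matrix, and $z_{j+1}$ is its image under the other. This conditioning does not change the likelihoods of the transcript.

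Thus Lemma 1 applies for $1\le j\le r/4$. With an empty $M$ it gives

$$a_{j+1}(t)\le a_j(t)+\omega .\tag{11}$$

If block $t$ is ordinary, it gives

$$a_{j+1}(t)\le\tfrac12a_j(t-1)+\tfrac12a_j(t)+\omega .\tag{12}$$

Inequality (12) also holds for a long message. There are two cases.

* The sender holds the matrix that maps $z_j$ to $z_{j+1}$. Then the message is conditionally independent of $z_j$. So $a_j(t)=a_j(t-1)$, and (11) implies (12).
* The sender holds the other matrix. Then the message is independent of $z_{j+1}$ given $\Pi_{t-1},z_0,\dots,z_j$. So $a_{j+1}(t)=a_{j+1}(t-1)\le a_j(t-1)+\omega$, which implies (12).

We have $a_1(t)\le1$ and $a_1(0)=r/m\le\omega$. Induction on $j$ now gives

$$a_j(0)\le j\omega,\qquad a_j(t)\le2^t(3/4)^{j-1}+j\omega .\tag{13}$$

For $j>r/4$ these bounds are trivial, because $j\omega\ge1$.

*Step 4: the tail of $x^\circ$.* Put

$$J=\big\lfloor\tfrac14T\ln(1/\varepsilon)\big\rfloor,\qquad t=\lfloor J/10\rfloor,\qquad y=\sum_{j>J}\rho^j\bar z_j,\qquad\sigma^2=\sum_{j>J}\rho^{2j}.$$

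Since $\rho\ge e^{-2/T}$, we have $\sigma^2\ge\varepsilon T/8$. If $c_1$ is small, then (4) and (10) give $\mathbb P(\tau>t)\le1/20$ on average over the fixed data.

We may assume $\|\hat x_i\|\le T$, by projecting onto that ball. Let $\tilde x=\hat x_i$ if $\tau\le t$, and $\tilde x=0$ otherwise. Then $\tilde x$ is a function of $\Pi_t$.

Put $\Xi=\sum_{j\ne l}\rho^{j+l}|\langle\bar z_j,\bar z_l\rangle|$. Applying (13) to projectors of rank one, and using $\sum_jj\rho^j\le T^2$, we get

$$\mathbb E\,\Xi\le2T^3\sqrt\omega,\qquad\mathbb E|\langle\tilde x,y\rangle|\le T\sum_{j>J}\rho^j\sqrt{a_j(t)}\le T^2e^{-J/10}+T^3\sqrt\omega .$$

The bound on $m$ gives $T^3\sqrt\omega\le C\varepsilon^2T$, and we have $e^{-J/10}\le2\varepsilon^{T/40}$. So both expectations are at most $\sigma^2/160$ when $T_0$ is large and $\varepsilon_1$ is small. In particular, $\mathbb E\|x^\circ\|^2\le T+\mathbb E\,\Xi\le2T$.

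With probability at least $19/20$, both $\Xi$ and $|\langle\tilde x,y\rangle|$ are at most $\sigma^2/4$. Then $\langle x^\circ-\tilde x,y\rangle\ge\sigma^2/2$ and $\|y\|^2\le5\sigma^2/4$. Consequently

$$\|x^\circ-\tilde x\|\ge\sigma/3>\varepsilon\sqrt T .$$

Adding the probability that $\tau>t$ completes the proof. $\square$

**Corollary 1.** *Let $\kappa\ge\kappa_0$, $\varepsilon\le\varepsilon_0$ and $d\ge(\kappa/\varepsilon)^C$. Under Assumption 1, any randomized two-party protocol that finds the minimizer of $f_1+f_2$ within $\varepsilon R_0$, with probability $2/3$, needs $c\,d\sqrt\kappa\ln(1/\varepsilon)$ bits.*

*Proof.* Take $m=\lfloor d/2\rfloor$, $T=\sqrt{\kappa-1}/2$ and the two losses $\frac\mu2\|x\|^2+2\mu T^2g^\pm$. By scaling we may assume $R_0=\sqrt{20T}$. Then Assumption 1 holds with probability at least $0.9$, so the protocol succeeds with probability at least $0.6$ for some value of its coins. Fix that value. Make the speakers alternate, which at most doubles the length. Announce the rounded answer in one long message, and apply Theorem 1 with $k=p=1$ and accuracy $5\varepsilon$. $\square$

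## 3 Constraint Gap and Bottlenecks

We now place many two-party problems in one network. For a suitable $\lambda$, problem (2) nearly forces agreement inside certain clusters and leaves different clusters nearly independent.

**Definition 3.** A *bottleneck of width* $\beta\in\mathbb N$ consists of disjoint nonempty clusters $\mathcal C_1,\dots,\mathcal C_k\subseteq\mathcal V$ and a height function $h:\mathcal V\to\mathbb Z$ such that:

1. each of the sets $\mathcal C_i^-=\mathcal C_i\cap\{h\le0\}$ and $\mathcal C_i^+=\mathcal C_i\cap\{h\ge\beta\}$ has at least $|\mathcal C_i|/8$ nodes;
2. the *excess* $\sum_{uv\in E}(|h(u)-h(v)|-1)_+$ is at most $k/b$.

**Theorem 2.** *Let $\kappa\ge\kappa_0$, $\varepsilon\le\varepsilon_0$ and $d\ge(nb\kappa/\varepsilon)^C$. Consider a bottleneck of width $\beta$. Suppose that the weighted subgraph induced on each cluster has Laplacian spectral gap at least $\gamma$. Let $w(\partial\mathcal C_i)$ be the total weight of the edges leaving $\mathcal C_i$, and suppose that*

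$$\lambda\gamma\ge L/\varepsilon^2,\qquad\lambda\,w(\partial\mathcal C_i)\le\varepsilon^2\mu|\mathcal C_i|\quad\text{for all }i.\tag{14}$$

*Then every protocol of accuracy $\varepsilon$ for (2) needs at least $c\,\beta\sqrt\kappa\ln(1/\varepsilon)$ rounds, even for quadratic losses.*

*Proof.* Take $m=\lfloor d/2\rfloor$, ignoring one coordinate if $d$ is odd. Put $T=\sqrt{\kappa-1}/4$ and $s_i=|\mathcal C_i|^{-1/2}$. Draw the matrices of Section 2, and write $g_i^-=g^-_{U_i}$ and $g_i^+=g^+_{V_i}$. For $v\in\mathcal C_i^\pm$ set

$$f_v(x)=\frac\mu2\|x\|^2+\mu T^2\frac{|\mathcal C_i|}{|\mathcal C_i^\pm|}\,s_i^2\,g_i^\pm(x/s_i).$$

All other nodes get the loss $\frac\mu2\|x\|^2$. Every loss is $\mu$-strongly convex and has smoothness constant at most $\mu(1+16T^2)=L$.

*Step 1: the constraint gap.* Let $\bar x$ equal $s_ix_i^\circ$ on $\mathcal C_i$ and zero outside the clusters. By (3), the vector $\nabla f(\bar x)$ sums to zero on each cluster. It vanishes elsewhere.

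At $x^\circ$ we have $x''=\rho Ux'$, so $\|\nabla g^-(x^\circ)\|\le\sqrt2\|x^\circ\|/T$. Optimality in (3) then gives $\|\nabla g^+(x^\circ)\|\le3\|x^\circ\|/T$. Together with (14), this yields

$$\|\nabla f(\bar x)\|\le7\sqrt{L\mu}\,\|\bar x\|,\qquad\lambda\langle\bar x,W\bar x\rangle\le2\varepsilon^2\mu\|\bar x\|^2 .$$

Let $\Delta=x^*-\bar x$ and $a^2=\lambda\langle\Delta,W\Delta\rangle$. Strong convexity and the spectral gap give

$$\mu\|\Delta\|^2+a^2\le-\langle\nabla F(\bar x),\Delta\rangle\le\Big(\frac{\|\nabla f(\bar x)\|}{\sqrt{\lambda\gamma}}+\sqrt{\lambda\langle\bar x,W\bar x\rangle}\Big)a\le9\varepsilon\sqrt\mu\,\|\bar x\|\,a .$$

Hence $\|x^*-\bar x\|\le5\varepsilon\|\bar x\|$.

By scaling, assume $R_0=5\sqrt{kT}$. By Theorem 1, $\|\bar x\|^2\le20kT$ with probability at least $0.9$, and in that case Assumption 1 holds. So we can fix the coins of the protocol in such a way that $\|\hat x-\bar x\|\le28\varepsilon\sqrt{kT}$ with probability at least $0.6$.

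Let $y_i$ be the average of $\hat x_v/s_i$ over $v\in\mathcal C_i^-$. Then $\sum_i\|y_i-x_i^\circ\|^2\le8\|\hat x-\bar x\|^2$. Therefore

$$\frac1k\sum_i\mathbb P\big(\|y_i-x_i^\circ\|\le112\,\varepsilon\sqrt T\big)\ge0.3 .\tag{15}$$

*Step 2: simulation by two parties.* Alice knows the losses on $\{h<\beta\}$, and Bob knows those on $\{h>0\}$. Divide the $N$ rounds of the protocol into phases of $\lceil\beta/2\rceil$ rounds. At the start of each phase, both parties will know all earlier messages in the network.

After $s<\beta/2$ rounds of a phase, Alice maintains the states of the nodes with $h<\beta-s$, and Bob those with $h>s$. These two sets cover the network.

To advance one round, Alice lacks only the messages from nodes with $h\ge\beta-s$ to nodes with $h\le\beta-s-2$. Bob sends these as ordinary bits, and Alice serves Bob symmetrically. In one phase, an edge $uv$ is used in this way at most $(|h(u)-h(v)|-1)_+$ times in each direction. So a phase costs at most $2(k/b)\,bd=2kd$ ordinary bits.

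Every message of the phase is known to at least one party. At the end of the phase, the parties exchange all these messages using two long messages. After the last phase, Alice projects each $y_i$ onto the ball of radius $T$, rounds it within $\varepsilon$, and announces the results in one long message.

We may assume $N\le\beta\sqrt\kappa\ln(1/\varepsilon)$. Connectivity and the bound on the excess give $\beta\le2n$. Hence the simulation has at most $Hm$ bits, with $H$ polynomial in $nb\kappa/\varepsilon$, and Theorem 1 applies with accuracy $113\varepsilon$. By (15), condition (4) must fail. Thus

$$10\Big(\frac{2N}\beta+1\Big)\ge p+1+\frac B{km}>c_1T\ln\frac1{113\varepsilon}.$$

For large $\kappa_0$ and small $\varepsilon_0$, this is the claim. $\square$

### 3.1 Bottlenecks in Every Network

We use the sparse covers of [3] in the following form.

**Lemma 2.** *There is an integer $q=O(\log n)$ with the following property. Every pseudometric space with at most $n+1$ points has, for every $\varrho>0$, at most $q$ families of subsets such that the sets in each family are disjoint, every set has diameter at most $q\varrho$, and every closed ball of radius $\varrho$ lies in one of the sets.*

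*Proof.* To build one family, work with the points whose balls are not yet covered. Grow a ball around one of them in steps of $2\varrho$, until the next step at most doubles the number of working points in it. This takes at most $\log(n+1)$ steps. Add to the family the $\varrho$-neighborhood of the working points in the smaller ball. Remove the larger ball from the working set, and repeat. The resulting sets are disjoint, and they cover the balls of at least half of the points considered. So $O(\log n)$ families suffice. $\square$

**Lemma 3.** *Every connected graph has a bottleneck of width $\beta\ge c\,Q(G)/(b\log^5n)$ whose clusters are vertex sets of paths.*

The first two steps below follow [7,8]. The third is needed to keep the full factor $\sqrt\kappa$.

*Proof.* Write $Q=Q(G)$. A single edge, with $h$ the distance to one of its ends, is a bottleneck of width one. So we may assume $Q\ge Cb\log^5n$.

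If $D\ge Q/2$, take one shortest path of length $D$, let $h$ be the distance to one of its ends, put $\varrho=D$, and go to Step 3. The excess is then zero. Otherwise, take paths with ends $(u_i,v_i)$ that attain the maximum in Definition 2.

*Step 1: duality.* Let $\phi$ be the least edge load of a fractional routing of these pairs along routes of at most $Q/2$ edges. Choosing routes independently and applying Chernoff's bound gives an integral routing with load $O(\phi+\log n)$. This load is at least $Q/2$, so $\phi\ge cQ$.

By linear programming duality, there are $y_e\ge0$ with $\sum_ey_e=1$ and $\sum_id_i=\phi$. Here $d_i$ is the least $y$-length of a route from $u_i$ to $v_i$ with at most $Q/2$ edges. Sort the $d_i$ in decreasing order. Comparison with the harmonic series gives an index $k_1$ with $k_1d_{k_1}\ge cQ/\log n$.

Put $\Gamma=k_1/(C'b\log^2n)$, where $C'$ is fixed below. Give each edge the length $1+\lfloor\Gamma y_e\rfloor$. In this metric, each of the first $k_1$ pairs is at distance at least

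$$\beta_0=\min\{Q/2,\ \Gamma d_{k_1}\}\ge cQ/(C'b\log^3n).$$

*Step 2: a height function.* Apply Lemma 2 with $\varrho=\lceil\beta_0/q\rceil-1$. One family covers the balls around at least $k_1/q$ of the points $u_1,\dots,u_{k_1}$. Keep each set of that family independently with probability $1/2$. On a kept set $X$ define $h=\min\{\varrho,\operatorname{dist}(\cdot,\mathcal V\setminus X)\}$, and put $h=0$ elsewhere.

This function is integer-valued and $1$-Lipschitz, so its excess is at most $\Gamma$. No set contains both ends of a pair. So for some outcome, at least $k_1/(4q)$ paths have $h(u_i)=\varrho$ and $h(v_i)=0$.

*Step 3: balanced subpaths.* For a subpath $\mathcal C$, let $I(\mathcal C)$ be the interval between its $\lceil|\mathcal C|/8\rceil$-th smallest and $\lceil|\mathcal C|/8\rceil$-th largest heights. Fewer than a quarter of its nodes have height outside $I(\mathcal C)$. Therefore $I(\mathcal C)$ meets $I(\mathcal C')$ whenever $\mathcal C'\subseteq\mathcal C$ and $|\mathcal C'|\ge|\mathcal C|/2$.

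Halve a path repeatedly towards each of its two ends. This gives a chain of $O(\log n)$ successively intersecting intervals that joins $0$ to $\varrho$. So each path has a subpath whose interval has length at least $2\beta$, for a common integer $\beta=\Theta(\varrho/\log n)$.

Each such interval contains $[l\beta,(l+1)\beta]$ for one of $O(\log n)$ integers $l$. Keep the subpaths with the most frequent $l$, and subtract $l\beta$ from $h$. They satisfy the first condition of Definition 3.

When Steps 1 and 2 were used, the number of kept subpaths is $k\ge ck_1/\log^2n$, with $c$ independent of $C'$. Taking $C'\ge1/c$ gives $\Gamma\le k/b$. Finally, $\beta\ge cQ/(b\log^5n)$. $\square$

## 4 The Auxiliary Problem

A proximal step for the penalty is a linear system with the matrix $A=I+\lambda\hat W/L$. We solve it using only sums over connected parts of the network.

The construction uses Lipschitz partitions of unity, as in [11]. To our recollection, Li and Vaughn have used a similar minimax approach to factor the inverse Laplacian in work on electrical flows. We claim no priority for that idea, and we prove the version that we need.

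Call a finite set $\mathcal F\subset\mathbb R^n$ a *layer* if its vectors have disjoint supports and satisfy $\psi^\top A\psi=1$. Put $Z_{\mathcal F}=\frac12\sum_{\psi\in\mathcal F}\psi\psi^\top$ and $\vartheta=\log(2n\|A\|)$.

**Lemma 4.** *There are $O(\vartheta^9)$ layers, all of whose supports are connected in $G$, such that the average $Z$ of the matrices $Z_{\mathcal F}$ satisfies*

$$c\,\vartheta^{-8}A^{-1}\preceq Z\preceq A^{-1}.$$

*Proof.* Add a ground vertex $o$, joined to every node with weight one, and extend vectors by $\psi(o)=0$. Then $\psi^\top A\psi$ is a weighted sum of squared differences over edges. Each edge meets at most two supports of a layer. So for the matrix $\Psi$ with columns $\psi\in\mathcal F$ we have $\Psi^\top A\Psi\preceq2I$. Equivalently, $Z_{\mathcal F}\preceq A^{-1}$.

We claim that for every $X\in\mathbb R^{n\times n}$ with $\operatorname{tr}X^\top AX=1$, some layer satisfies

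$$\sum_{\psi\in\mathcal F}\|X^\top A\psi\|^2\ge c\,\vartheta^{-8}.\tag{16}$$

Regard the rows $X_v$, together with $X_o=0$, as points of Euclidean space. They lie in the unit ball.

At scale $\varrho_i=2^{1-i}$ take the cover of Lemma 2. For $i=0$ use the whole space as the only set. For a set $Y$ of the cover, put

$$\eta_Y=\min\{1,\operatorname{dist}(\cdot,Y^c)/\varrho_i\},\qquad\varphi_Y=\big(\eta_Y-\max_{Y'}\eta_{Y'}\big)_+ .$$

Here $Y'$ runs over the sets of the earlier families at the same scale, and an empty maximum is zero. The function $\varphi_Y$ is supported in $Y$ and is $(2/\varrho_i)$-Lipschitz, and $\sum_Y\varphi_Y=1$.

Choose a point $c_Y$ in each $Y$, with $c_Y=0$ if $o\in Y$. Let $X^i=\sum_Y\varphi_Yc_Y^\top$. Then $X^0=0$, $\|X_v^i-X_v\|\le q\varrho_i$, and

$$X^{i+1}-X^i=\sum_{Y,Y'}(\varphi_Y\varphi_{Y'})(c_{Y'}-c_Y)^\top,$$

where $Y$ has scale $i$ and $Y'$ has scale $i+1$.

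Each nonzero term $\psi\xi^\top$ of this sum vanishes at $o$ and satisfies $\|\xi\|\,|\psi(u)-\psi(v)|\le12q\|X_u-X_v\|$. The terms split into at most $q^2$ groups with disjoint supports. In each group,

$$\sum\|\xi\|^2\,\psi^\top A\psi\le288q^2.\tag{17}$$

For some $i=O(\vartheta)$, the remainder $X-X^i$ is one more group satisfying (17), with single nodes as supports.

Thus $X$ is a sum of $O(\vartheta^3)$ groups, and $1=\operatorname{tr}X^\top AX=\sum\langle\xi,X^\top A\psi\rangle$. Some group contributes at least $c\vartheta^{-3}$. The Cauchy–Schwarz inequality and (17) give (16) for that group, after normalization.

By (16) and the minimax theorem, there is a distribution on layers with $\mathbb E\,A^{1/2}Z_{\mathcal F}A^{1/2}\succeq c\vartheta^{-8}I$. These random matrices lie between $0$ and $I$. By the matrix Chernoff bound [20], an average of $s$ independent such matrices with mean $\succeq\alpha I$ is $\succeq\frac\alpha2I$, except with probability $ne^{-s\alpha/8}$. So $O(\vartheta^9)$ samples suffice.

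Finally, split each $\psi$ along the connected components of its support and normalize the pieces. The pieces are $A$-orthogonal. So by Cauchy–Schwarz, $Z_{\mathcal F}$ does not decrease, and the result is still a layer. $\square$

**Lemma 5.** *Given disjoint connected sets of nodes with one vector at each node, every node can learn the sum over its set in $O(Q(G)\log^2n)$ steps. Each step sends one vector per link.*

*Proof.* This is the reduction used in [8]. Decompose a spanning tree of each set into heavy paths, and process their $O(\log n)$ levels from the bottom up.

Along a heavy path, add the vectors by doubling. In stage $l$, position $(2a+1)2^l$ sends its partial sum to position $2a\,2^l$. The segments used in one stage are vertex-disjoint, so their ends can be joined at cost at most $Q(G)$. By [12], packets on such routes can be scheduled in $O(Q(G))$ steps.

The top of each heavy path then passes its sum to its parent. Reversing the schedule broadcasts the results. $\square$

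## 5 Main Results. Near-Optimal Algorithm

Algorithm 1 combines the accelerated proximal gradient method with the preconditioner $Z$. The layers and the routes depend only on $G$, $W$ and $\lambda/L$, and they are prepared in advance.

**Algorithm 1.** Accelerated method with a routed proximal step.

> **Input:** matrix $Z$ from Lemma 4, iteration counts $N_{\rm out}$ and $N_{\rm in}$.
>
> Set $x^0=y^0=0$. For $t=0,\dots,N_{\rm out}-1$:
>
> 1. Compute $g=y^t-\nabla f(y^t)/L$ locally, and set $x=0$.
> 2. Repeat $N_{\rm in}$ times: $x\leftarrow x+Z(g-Ax)$.
> 3. Set $x^{t+1}=x$ and $y^{t+1}=x^{t+1}+\frac{\sqrt\kappa-1}{\sqrt\kappa+1}(x^{t+1}-x^t)$.
>
> **Output:** $x^{N_{\rm out}}$.

**Theorem 3.** *Let $G$ be any connected network, let $b\ge1$, and let Assumption 1 hold.*

*(a) For every weighted Laplacian $W$, every $\lambda\ge0$, every $d$ and every $\varepsilon\in(0,1)$, Algorithm 1 with rounded messages is a deterministic protocol of accuracy $\varepsilon$. Its numbers of rounds and of gradient calls per node are*

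$$N^{\rm comm}=\tilde O\big(\sqrt\kappa\,Q(G)\big),\qquad N^{\rm loc}=\tilde O\big(\sqrt\kappa\big).$$

*(b) Let $\kappa\ge\kappa_0$, $\varepsilon\le\varepsilon_0$ and $d\ge(nb\kappa/\varepsilon)^C$. There are a weighted Laplacian $W$ of $G$ and a parameter $\lambda$, with $\Lambda\le2n^3\kappa/\varepsilon^2$, for which every protocol of accuracy $\varepsilon$ needs*

$$N^{\rm comm}\ge c\,\frac{\sqrt\kappa\,Q(G)}{b\log^5n}\,\ln\frac1\varepsilon .$$

*Proof.* **Part (a).** We may assume $\kappa\ge2$. Put $\mathcal P=n+\kappa+\Lambda+1/\varepsilon$.

Line 2 approximates $A^{-1}g$, the minimizer of $\frac L2\|x-g\|^2+\frac\lambda2\langle x,Wx\rangle$. If every such problem is solved within $\xi$ in value, then [18, Proposition 4] implies

$$F(x^t)-F(x^*)\le C\Big((1-\kappa^{-1/2})^t\big(F(0)-F(x^*)\big)+\kappa^2\xi\Big).$$

Here $F(0)-F(x^*)\le\mu(\kappa+\Lambda)R_0^2/2$. So $N_{\rm out}=O(\sqrt\kappa\log\mathcal P)$ and $\xi=c\mu\varepsilon^2R_0^2/\kappa^2$ give accuracy $\varepsilon$. Since $\nabla f(x^*)=-\lambda Wx^*$, the same estimate shows inductively that $x^t$, $y^t$ and $g$ have norm at most $\mathcal P^CR_0$.

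Multiplication by $A$ takes one exchange with the neighbors. Multiplication by $Z_{\mathcal F}$ takes one weighted sum over each support, which Lemma 5 provides. The weights $\psi(v)$ lie in $[-1,1]$, because $A\succeq I$.

Round each transmitted vector to the lattice $(\zeta/\sqrt d)\mathbb Z^d$. This perturbs one inner iteration by at most $\mathcal P^C\zeta$ in the $A$-norm. By Lemma 4, the exact iteration contracts that norm by the factor $1-c\vartheta^{-8}$. Therefore $N_{\rm in}=O(\vartheta^8\log\mathcal P)$ and $\zeta=\mathcal P^{-C}R_0$ attain the tolerance $\xi$.

All transmitted vectors lie in a ball of radius $\mathcal P^CR_0$. By a volume bound, this ball contains at most $\mathcal P^{Cd}$ lattice points. So one vector crosses a link in $O(\log\mathcal P)$ rounds. Multiplying these counts proves (a).

**Part (b).** Take the bottleneck of Lemma 3. Give weight one to the edges of its paths and weight $\varepsilon^4/(\kappa n^3)$ to all other edges. Put $\lambda=Ln^2/\varepsilon^2$.

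Each cluster has spectral gap at least $n^{-2}$, and $w(\partial\mathcal C_i)\le|\mathcal C_i|\varepsilon^4/(\kappa n^2)$. So (14) holds. Also $\lambda_{\max}(W)\le2n$. Theorem 2 gives the result. $\square$

**Remark 1.** Part (a) gives $\tilde O(\sqrt\kappa(D+\sqrt n))$ rounds on every network and $\tilde O(\sqrt\kappa D)$ rounds on planar networks, with only logarithmic dependence on the penalty. For small $\Lambda$, the method of [16] can still be faster.

## 6 Examples

We use a variant of the network of [5]. Let $\ell\ge4$ be a power of two, let $k=b\ell\log\ell$, and let $s\ge1$ be an integer.

Take $k$ clusters, each made of $\ell$ consecutive groups of $s$ nodes. Within a cluster, join two nodes if they lie in the same group or in adjacent groups. Add a complete binary tree with leaves $1,\dots,\ell$. Join leaf $a$ to one node of group $a$ in every cluster. The diameter is at most $2\log\ell+4$, so consensus takes $\tilde O(\sqrt\kappa)$ rounds with one vector per link.

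Give group $a$ and leaf $a$ the height $a-\ell/4$. Give every other tree node the height of its leftmost leaf. Only tree edges contribute to the excess, at most $\ell/2$ per level. So this is a bottleneck of width $\ell/2$. In both examples below, $\kappa$, $\varepsilon$ and $d$ are as in Theorem 2.

**Example 1: the largest gap.** Let $s=1$, so that $n=\Theta(b\ell^2\log\ell)$. Choose $W$ and $\lambda$ as in the proof of Theorem 3(b). By Theorem 2, every protocol needs

$$\Omega\Big(\sqrt{\frac{n\kappa}{b\log n}}\,\ln\frac1\varepsilon\Big)$$

rounds. For fixed $b$, Remark 1 shows that this is the most that a network of logarithmic diameter can require, up to logarithms.

**Example 2: the unweighted Laplacian.** Let all weights equal one and let $\varepsilon=\varepsilon_0$. Put

$$s=\max\big\{k,\ \lceil\ell\sqrt\kappa/\varepsilon_0^2\rceil\big\},\qquad\lambda=\frac{L\ell^2}{s\,\varepsilon_0^2}.$$

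On vectors that are constant in each group, the Laplacian of a cluster acts as $s$ times the Laplacian of a path. On the orthogonal complement its eigenvalues are at least $2s$. So its gap is at least $s/\ell^2$. Exactly $\ell$ edges leave each cluster, and (14) follows.

All degrees are at most $3s$, so $\Lambda\le6\kappa\ell^2/\varepsilon_0^2$. By Theorem 2, every protocol needs

$$c\,\ell\sqrt\kappa\ \ge\ c'\sqrt{\frac{\lambda\lambda_{\max}(W)}\mu}$$

rounds. Thus the rate of [16] is optimal here, up to logarithms, among all protocols with this bandwidth. For fixed $b$ and $\kappa$, the cost on this network is zero at $\lambda=0$, is $\tilde\Omega(n^{1/3})$ at the stated $\lambda$, and is polylogarithmic in $n$ for consensus.
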